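# ON PARTIAL LINEAR CHARACTERIZATIONS AND THE SIZE OF BRANCH-AND-CUT TREES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**

Karp and Papadimitriou proved that, if *NP* ≠ co-*NP*, no collection of small valid inequalities in *NP* describes the polyhedra of an NP-complete combinatorial optimization problem. Under the same hypothesis we show that branch-and-cut based on any such collection needs, infinitely often, more than $2^{\ell^\delta}$ leaves on inputs of length $\ell$. Here $\delta>0$ is a small constant depending only on the problem, and branching may use arbitrary split disjunctions. The result holds for problems that are complete under reductions which transform solutions affinely. These include the traveling-salesman, knapsack, vertex packing, set packing, set covering and three-dimensional matching problems. For vertex packing on $n$ vertices, with branching on variables only, the bound improves to $2^{n^{1-\varepsilon}}$.

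**Key Words:** Combinatorial optimization, valid inequalities, branch-and-cut, split rank, *NP* and co-*NP*.

## 1. INTRODUCTION

The polyhedral method attacks a hard optimization problem with a catalogue of valid inequalities, such as the subtour, comb and clique-tree inequalities of the traveling-salesman problem. Membership in such a catalogue has a short certificate, so the catalogue is a set in *NP*. Karp and Papadimitriou [17] showed that a catalogue of this kind, with coefficients of polynomial length, cannot be complete for an NP-complete problem unless *NP* = co-*NP*.

When the catalogue fails, an algorithm branches, or derives further cuts from those it has. The theorem of [17] says that this must sometimes happen. It does not say how much work remains.

Later results give part of the answer. Papadimitriou and Wolfe [19] determined the complexity of recognizing traveling-salesman facets. Boyd and Pulleyblank [3] showed that a constant number of rounds of Chvátal cuts cannot complete the catalogue unless *NP* = co-*NP*. Dadush and Tiwari [6] showed that a branching tree for a polytope can be rewritten with short coefficients. A tree of polynomial size is therefore an *NP* certificate, and so *NP* ≠ co-*NP* forces superpolynomial trees. To our knowledge, these are the strongest bounds on rank and tree size derived from that hypothesis for arbitrary catalogues. Both arguments use the entire derivation as the certificate, so they give exponential bounds only from an exponential hypothesis.

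Unconditional exponential bounds are known for cutting planes and branching that start from particular formulations [4],[20],[10],[7],[12]. They do not survive the addition of arbitrary inequalities from *NP*, because the hard instances have short proofs by other means. The bounds for extended formulations [9],[22] do not apply either. They count inequalities, and a catalogue may contain exponentially many.

In this note we show that, if *NP* ≠ co-*NP*, every such catalogue leaves infinitely many inputs that need trees with more than $2^{\ell^\delta}$ leaves, where $\ell$ is the input length. The tree may branch on integer linear forms of any size, and it need not be efficiently constructible. It follows that, for zero-one problems in dimension $n$, more than $n^{\delta/2}$ rounds of Chvátal or split cuts are needed infinitely often. These results require a condition that we call affine completeness. It holds for every NP-complete problem named in [17], and for these problems the theorem of [17] is the case of a tree with one leaf. A second result gives the nearly optimal bound $2^{n^{1-\varepsilon}}$ for vertex packing when only variables are branched on.

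The main step is to extract a certificate of polynomial length from a tree that is far too large to read. We encode an NP-complete problem so that any tree of moderate size must use a *single* inequality whose validity visibly refutes the input.

Several tools are borrowed. The encoding splits a solution into shares, as in private circuits and zero-knowledge proofs [15],[14]. It then applies the indexing construction of Raz and McKenzie [21] and the conflict graph of [8]. Lemma 4 adapts the binary search of Gläser and Pfetsch [12] to the "triangles" of Garg, Göös, Kamath and Sokolov [11]. Lemma 5 is an elementary form of the full range lemma of Lovett et al. [18]. The deletion argument of Lemma 7 follows [13],[11],[18]. The new part is the treatment of arbitrary valid inequalities (Lemmas 3 and 6), together with an encoding that makes it possible.

## 2. COMBINATORIAL OPTIMIZATION PROBLEMS AND BRANCHING PROOFS

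We use the framework of [17]. A *combinatorial optimization problem* (c.o.p.) $C$ assigns to each string $z$ of a language $L$ a dimension $n(z)$ and a set $S(z)$ of nonnegative integer vectors of that dimension. The language, the dimension and membership in $S(z)$ can be checked in polynomial time. For $z\in L$, $c\in\mathbb Z^{n(z)}$ and $k\in\mathbb Z$, the triple $\langle z,c,k\rangle$ belongs to $D(C)$ if $c\cdot x\ge k$ for some $x\in S(z)$. Otherwise it is a *no-instance*. Its length $\ell$ is at least $n(z)$.

A *collection of valid inequalities* is a set $F$ of triples $\langle z,f,g\rangle$, with $f$ and $g$ integral, such that $f\cdot x\le g$ holds on $S(z)$. It is *small* if the coefficients have length bounded by a polynomial in $|z|+n(z)$. A small collection has finitely many inequalities for each $z$, and they define a polyhedron $P_F(z)$. Any constraints of the original formulation are counted as part of $F$. If $P_F(z)$ always equals the convex hull $CH(S(z))$, then $F$ is a *facial description*.

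**Definition 1** A *branching proof* from $F$ for $\langle z,c,k\rangle$ is a finite rooted binary tree such that:

(i) the two edges leaving each internal node carry inequalities $\pi\cdot x\le\pi_0$ and $\pi\cdot x\ge\pi_0+1$, where $\pi\in\mathbb Z^{n(z)}$ and $\pi_0\in\mathbb Z$;

(ii) for each leaf, no real $x\in P_F(z)$ satisfies $c\cdot x\ge k$ together with the inequalities on the path to that leaf.

These are the stabbing planes proofs of [2], with all of $F$ available at no cost. If $F$ is a facial description, every no-instance has a proof with one leaf.

A *split cut* for a polyhedron is an inequality that holds on both of the parts into which some disjunction (i) divides it. Chvátal–Gomory cuts are a special case. A split cut $f\cdot x\le g$ with integer data can be introduced at any node at the price of two leaves: branch on $(f,g)$, and close the side $f\cdot x\ge g+1$ with the disjunction. Thus Definition 1 also covers branch-and-cut with such cuts.

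A *partitioned graph* is a graph whose vertices are divided into nonempty classes. A *transversal* contains one vertex of each class, and we identify it with its incidence vector. It is *stable* if it spans no edge.

**Definition 2** A c.o.p. $C$ is *affinely complete* if, from any partitioned graph $G$, one can compute in polynomial time a triple $\langle z,c,k\rangle$ and an affine map $A$ with integer coefficients such that:

(i) every stable transversal $v$ satisfies $A(v)\in S(z)$ and $c\cdot A(v)\ge k$;

(ii) if $G$ has no stable transversal, then $\langle z,c,k\rangle$ is a no-instance.

The next lemma uses variants of the reductions in [16].

**Lemma 1** The weighted set packing, vertex packing, set covering, zero-one programming, knapsack, three-dimensional matching and traveling-salesman problems are affinely complete.

**Proof** Form a set system whose elements are the classes and edges of $G$. Each vertex contributes the set consisting of its class and its incident edges. Each edge contributes a singleton. Exact covers correspond to stable transversals. The incidence vector $\xi$ of the cover is an integer affine function of $v$, since the singleton of the edge $ij$ has value $1-v_i-v_j$.

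Call the elements $1,\dots,p$ and the sets $X_1,\dots,X_q$. We may assume $q\ge2$. It remains to pass from exact covers to each problem.

*Packing and covering.* Take $x=\xi$. For set packing, vertex packing in the intersection graph, and zero-one programming with the packing constraints, put $c_j=|X_j|$ and $k=p$. For set covering put $c_j=-|X_j|$ and $k=-p$.

*Knapsack.* Take $x=\xi$. Item $j$ has weight and profit $\sum_{i\in X_j}(q+1)^i$, and both the capacity and $k$ equal $\sum_{i=1}^p(q+1)^i$. No carries occur in base $q+1$, so only exact covers attain $k$.

*Three-dimensional matching.* For $i\in X_j$ create points $\alpha_{ij},\beta_{ij},\gamma_{ij}$, and let $i^+$ follow $i$ in a cyclic order of $X_j$. Create the triple $(i,\alpha_{ij},\beta_{ij})$ of weight 3 and the triple $(\gamma_{ij},\alpha_{ij},\beta_{i^+j})$ of weight 2. Put $k=p+2\sum_j|X_j|$.

A matching attains $k$ exactly when it covers all points other than the $\gamma$'s. For each $j$ it must then use all triples of the first kind or all of the second, and the sets of the first kind form an exact cover. The affine map gives the two kinds the values $\xi_j$ and $1-\xi_j$.

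*Traveling salesman.* Build a digraph with nodes $h_1,\dots,h_q$, where $h_{q+1}=h_1$, and nodes $(i,j)$ for $i\in X_j$. Join the nodes of each element $i$ in a directed cycle, its *ring*. Let $(i,j)^-$ precede $(i,j)$ on the ring. In a one-node ring there are no arcs and the node precedes itself. For $X_j=\{i_1,\dots,i_r\}$ add a *bypass* $h_j\to h_{j+1}$ and the *chain*
$$h_j\to(i_1,j),\quad (i_1,j)^-\to(i_2,j),\quad\dots,\quad (i_r,j)^-\to h_{j+1}.$$
Chain arcs that enter a ring cost 1, and all other arcs cost 0.

A Hamiltonian circuit of cost at most $p$ enters each ring exactly once. If it enters at $(i,j)$, it leaves from $(i,j)^-$ along chain $j$. Hence it uses whole chains, and these form an exact cover. Conversely, an exact cover gives a circuit of cost $p$. This circuit has value $\xi_j$ on chain $j$, and value $1-\xi_j$ on bypass $j$ and on the ring arcs into the nodes $(i,j)$.

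Finally, replace each node by an undirected path of three nodes, with incoming arcs attached to the first and outgoing arcs to the last. Give the path edges cost 0 and all missing edges cost $p+1$. Let $c$ be the negated costs and $k=-p$. □

## 3. THE COMPUTATIONAL COMPLEXITY OF BRANCHING PROOFS

We can now state the main result.

**Theorem 1** For every affinely complete c.o.p. $C$ there is a $\delta>0$ with the following property. Let $F\in NP$ be a small collection of valid inequalities for $C$. Suppose that all but finitely many no-instances have branching proofs from $F$ with at most $2^{\ell^\delta}$ leaves, where $\ell$ is the length of the instance. Then *NP* = co-*NP*.

We shall give a nondeterministic algorithm that recognizes the unsolvable systems $Q$ of equations
$$w_iw_j+w_l=1$$
over $GF(2)$. Solvability is NP-complete. Indeed, each equation describes a NAND gate, and an output $w$ is forced to 1 by the equations $ww+w'=1$ and $w'w''+w''=1$.

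By repeating equations and adding unknowns, we assume that $Q$ has $m$ equations and $m$ unknowns. We also assume that $m$ exceeds a sufficiently large constant depending on $C$. The proof requires six lemmas. The first two concern the encoding of $Q$ and the certificate. The others show that a small tree yields a certificate.

Let $K=4m$. We introduce $K$ *blocks* of bits. Block $a$ contains the bits $w_{ai}$ for each unknown $i$. For each equation $e$ it also contains $r_{abe}$ and $r'_{abe}$ for $1\le b\le K$, and $t_{abe}$ for $0\le b\le K$. Put $\epsilon_1=1$ and $\epsilon_a=0$ for $a>1$. If equation $e$ is $w_iw_j+w_l=1$, we impose the following *constraints* over $GF(2)$, for all $1\le a,b\le K$:
$$r_{abe}+r'_{bae}=w_{ai}w_{bj},\tag{1}$$
$$t_{a0e}=w_{al},\qquad t_{abe}=t_{a,b-1,e}+r_{abe}+r'_{abe},\qquad t_{aKe}=\epsilon_a.\tag{2}$$
There are $M=Km(3K+2)$ bits and at most $M$ constraints. Each constraint involves at most four bits, from at most two blocks.

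An assignment to some of the blocks is *consistent* if it satisfies every constraint lying within those blocks. An assignment to all the bits is *$a$-legal* if it is consistent on the blocks other than $a$.

**Lemma 2**

(a) If all constraints can be satisfied, then $Q$ is solvable.

(b) A consistent assignment to a set of blocks not containing $b$ extends to a $b$-legal assignment. The set may be empty.

(c) If $Q$ is solvable, any $a$-legal assignment can be made to satisfy all constraints by changing block $a$ alone.

**Proof** The bits $t_{abe}$ can be chosen to satisfy (2) exactly when
$$w_{al}+\sum_b(r_{abe}+r'_{abe})=\epsilon_a.\tag{3}$$
Put $w_i=\sum_aw_{ai}$. If (1) holds, the sum of the equations (3) over all $a$ is the equation $w_iw_j+w_l=1$. This proves (a).

For (b), assign the missing blocks $a\ne b$ one at a time. Choose the $w_{ai}$ freely. Choose the bits $r,r'$ of block $a$ to satisfy (1) within $a$ and between $a$ and the blocks already assigned. This is possible because each such bit occurs in just one constraint (1). The bits $r_{abe}$ are still free, and we use them to satisfy (3). At the end, fill block $b$ arbitrarily.

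For (c), choose the $w_{ai}$ so that the sums $w_i$ solve $Q$. Then choose the bits $r,r'$ of block $a$ to satisfy (1). Equation (3) holds for all other blocks, and the sum of all the equations (3) holds. So (3) holds for $a$ as well. □

Next we store the bits in a large table. Let $N=16M^6$. A *cell* is a triple $(\beta,q,i)$, where $\beta$ is a bit and $1\le q,i\le N$. The cells with $\beta$ in block $a$ and a given $q$ form *page $q$* of block $a$. A *table* $y$ gives every cell a value 0 or 1.

A *selection* $u$ chooses a page $q_a$ for each block $a$, and one cell on that page for each bit of the block. We write $y[u]$ for the assignment read from the selected cells. Let $U$ be the set of selections and $Y$ the set of tables. Then
$$|U|=N^{M+K}\le |Y|=2^{MN^2}.$$

A *placement* $\tau$ consists of a constraint and a cell for each of its bits, such that bits of the same block are placed on the same page. Each selection induces one placement of each constraint.

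We define a partitioned graph $G$ with two kinds of classes. For each constraint there is a class consisting of its placements. For each placement $\tau$ there is a class consisting of the pairs $(\tau,\eta)$, where $\eta$ gives values to the cells of $\tau$. We join:

(i) two placements, if they give a bit different cells or a block different pages;

(ii) two pairs, if they give a cell different values;

(iii) $\tau$ and $(\tau,\eta)$, if $\eta$ violates the constraint of $\tau$.

The graph has at most $17MN^6$ vertices, which is polynomial in $m$.

A pair $(u,y)$ determines a transversal $v(u,y)$, consisting of the placements induced by $u$ and all the pairs $(\tau,y|_\tau)$. This transversal is stable exactly when $y[u]$ satisfies all constraints. By (i) and (ii), every stable transversal is of the form $v(u,y)$. So, by Lemma 2, $G$ has a stable transversal if and only if $Q$ is solvable.

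Let $\langle z,c,k\rangle$ and $A$ be obtained from $G$ as in Definition 2. Put $n=n(z)$ and
$$x(u,y)=A(v(u,y)).$$
This is an integer vector for every $(u,y)$, although it need not be feasible. Call the inequalities of $F$ for $z$, together with $-c\cdot x\le-k$, the *initial* inequalities. If $v(u,y)$ is stable, then $x(u,y)$ satisfies all of them.

Since $A$ is affine, the *excess* of any inequality $f\cdot x\le g$ has the form
$$f\cdot x(u,y)-g=E_0(u)+\sum_\tau E_\tau(y|_\tau).\tag{4}$$

Fix $u$, $y$ and a block $b$. Let $\Phi_{u,y,b}$ be the excess as a function of the values in the cells selected by $u$ in block $b$, all other cells being as in $y$.

Any real function $\Phi$ of binary values is a unique multilinear polynomial in the corresponding $\pm1$ variables. Write $\mu(\Phi)$ for its constant term, which is its mean. Write $\|\Phi\|$ for the sum of the absolute values of the other coefficients. Then $|\Phi-\mu(\Phi)|\le\|\Phi\|$ everywhere.

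By (4), each monomial of $\Phi_{u,y,b}$ involves only bits of a single constraint. Hence there are at most $16M$ monomials. Their coefficients can be computed in polynomial time by expanding each $E_\tau$.

**Definition 3** An inequality is *decisive* if there are $u,y,b$ such that $y[u]$ is $b$-legal and $\mu(\Phi_{u,y,b})>\|\Phi_{u,y,b}\|$.

**Lemma 3** If some initial inequality is decisive, then $Q$ is unsolvable.

**Proof** The function $\Phi_{u,y,b}$ is positive everywhere. If $Q$ were solvable, Lemma 2(c) would let us rewrite the selected cells of block $b$ to obtain a table $y'$ with $v(u,y')$ stable. Then $x(u,y')$ would violate an initial inequality, which is impossible. □

We turn to the tree. For an inequality $I$, let $V(I)$ be the set of pairs $(u,y)$ such that $x(u,y)$ violates $I$. The *row* of $u$ in a set $T\subseteq U\times Y$ is $\{y:(u,y)\in T\}$. Call $T$ a *triangle* if its rows are totally ordered by inclusion.

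If $\varphi$ and $\psi$ map $U$ and $Y$ into one totally ordered set, then $\{(u,y):\varphi(u)>\psi(y)\}$ is a triangle. By (4), every $V(I)$ has this form.

A *derivation* is a sequence of triangles in which each member either equals $V(I)$ for an initial $I$, or is contained in the union of at most two earlier members. In particular, the empty set is always allowed.

**Lemma 4** Let $d=MN^2+1$ and $\theta=\log_2(d+1)$. If $\langle z,c,k\rangle$ has a branching proof from $F$ with $s$ leaves, then some derivation of length at most $1+2(n+1)s^\theta$ contains $U\times Y$.

**Proof** We prove the following statement by induction on the subtree below a node.

> Let the node have $s$ leaves below it. Let $\varphi,\psi$ map $U,Y$ into a totally ordered set, and put $H=\{\varphi>\psi\}$ and $B=\{\varphi=\psi\}$. Suppose that a derivation contains $H$. Suppose also that, for each inequality $I$ on the path to the node, some member contains $B\cap V(I)$. Then adding at most $2(n+1)s^\theta$ members produces $H\cup B$.

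At the root, take $\varphi$ and $\psi$ to be the same constant and start with the empty set. This gives the lemma.

Suppose the node is a leaf. By Farkas' lemma, some positive combination of at most $n+1$ inequalities $I_1,I_2,\dots$, each initial or on the path, reads $0\le-1$. Let $I'_j$ be the $j$-th partial sum of this combination. Put $T_0=H$ and
$$T_j=H\cup(B\cap V(I'_j)).$$
If $V(I'_j)=\{\alpha(u)>\beta(y)\}$, then $T_j=\{(\varphi,\alpha)>(\psi,\beta)\}$ in the lexicographic order. So $T_j$ is a triangle. Moreover,
$$T_j\subseteq T_{j-1}\cup(B\cap V(I_j)).$$
We may therefore add $T_j$, after first adding $V(I_j)$ if $I_j$ is initial. The last $T_j$ is $H\cup B$.

Now suppose the node has children with $s_1\le s_2$ leaves, reached by the inequalities $I_1$ and $I_2$. Each $x(u,y)$ is integral, so $V(I_1)$ and $V(I_2)$ are complementary. Write $V(I_2)=\{\alpha(u)>\beta(y)\}$. Since $|U|+|Y|\le2^d$, we may replace the values of $\alpha$ and $\beta$ by their ranks, written as binary strings $\alpha_1\dots\alpha_d$ and $\beta_1\dots\beta_d$.

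Let $B_j$ consist of the pairs in $B$ whose strings first differ at position $j$, with $\alpha_j=1$ and $\beta_j=0$. Put $H_j=H\cup B_1\cup\dots\cup B_j$, and define
$$\varphi_j=(\varphi,\alpha_1,\dots,\alpha_{j-1},\alpha_j),\qquad \psi_j=(\psi,\beta_1,\dots,\beta_{j-1},\beta_j+1).$$
In the lexicographic order, $\{\varphi_j>\psi_j\}=H_{j-1}$ and $\{\varphi_j=\psi_j\}=B_j$. Also $B_j\subseteq B$ and $B_j\cap V(I_1)=\emptyset$. So the statement for the first child produces $H_j$ from $H_{j-1}$.

After $d$ applications we have $H_d$, which contains $B\cap V(I_2)$. The statement for the second child, with $\varphi$ and $\psi$, now produces $H\cup B$.

It remains to check that $ds_1^\theta+(s-s_1)^\theta\le s^\theta$ for $0\le s_1\le s/2$. The left side is convex in $s_1$, and equality holds at both endpoints. □

From now on we regard a selection as a set, consisting of its $M$ cells and its $K$ *marks* $(a,q_a)$. A set $Z$ of cells and marks lies in at most a fraction $N^{-|Z|}$ of all selections.

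A nonempty set $W\subseteq U$ is *$\lambda$-spread with core $\gamma$* if all its members contain $\gamma$, and each set $Z$ disjoint from $\gamma$ lies in at most $\lambda^{-|Z|}|W|$ of them. A table $y$ is *full* for $W$ if every assignment that agrees with $y$ on the cells of $\gamma$ equals $y[u]$ for some $u\in W$.

**Lemma 5** If $W$ is $4M^3$-spread, then all but a fraction $2^{M-M^2}$ of the tables are full for $W$.

**Proof** For $u\in W$, let $u^\circ$ be its set of cells outside $\gamma$. These sets have a common size, at most $M$. Let $R$ contain each cell independently with probability $\rho=1/(2M^2)$, and let $X$ count the $u\in W$ with $u^\circ\subseteq R$. With $u,u'$ independent and uniform in $W$,
$$\frac{\mathbb E X^2}{(\mathbb EX)^2}=\mathbb E\,\rho^{-|u^\circ\cap u'^\circ|}\le\mathbb E_u\sum_{Z\subseteq u^\circ}\rho^{-|Z|}\Pr[Z\subseteq u']\le\Big(1+\frac1{2M}\Big)^M<2.$$
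By the Cauchy–Schwarz inequality, $X>0$ with probability at least $1/2$.

The union of $M^2$ independent copies of $R$ contains each cell independently with probability at most $1/2$. Hence a uniformly random set of cells contains some $u^\circ$, except with probability at most $2^{-M^2}$.

For a fixed assignment $\sigma$, the cells at which a random table agrees with $\sigma$ form a uniformly random set. A union bound over the $2^M$ assignments finishes the proof. □

The next lemma is the reason for having pages. A change on one page can be paid for on the other pages of the same block.

**Lemma 6** Let $I$ be an inequality that is not decisive, let $b$ be a block, and put $h=M^3$. Let $W_1,\dots,W_h\subseteq U$ be such that selections from different sets use different pages of block $b$. Then at most a fraction $2^{-M^2/100}$ of the tables $y$ satisfy both of the following:

(i) $(u,y)\in V(I)$ for all $u\in W_1\cup\dots\cup W_h$;

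(ii) each $W_j$ contains a selection $u$ with $y[u]$ $b$-legal.

**Proof** Choose $y$ at random, and first fix its values outside block $b$. These values decide (ii). If (ii) holds, use them to pick $u_j\in W_j$ with $y[u_j]$ $b$-legal for each $j$. Let $Z_j$ be the set of cells selected by $u_j$ in block $b$. Now fix $y$ on all remaining cells outside $Z_1\cup\dots\cup Z_h$.

No placement meets two pages of block $b$. So the sum over $\tau$ in (4) becomes a constant plus $\sum_j\Phi_j(y|_{Z_j})$, where each $\Phi_j$ has at most $16M$ monomials. Renumber so that $\|\Phi_1\|$ is smallest, and put
$$\Delta_j=\max\Phi_j-\Phi_j(y|_{Z_j}).$$
The $\Delta_j$ are independent.

We claim that (i) implies
$$\sum_{j\ge2}\Delta_j<2\|\Phi_1\|.\tag{5}$$
Suppose not. Obtain $y'$ from $y$ by writing a maximizer of $\Phi_j$ into $Z_j$ for each $j\ge2$. Then $y'[u_1]$ is still $b$-legal. The excess at $(u_1,y)$ is positive, so the excess at $(u_1,y')$ is greater than $2\|\Phi_1\|$. The function $\Phi_{u_1,y',b}$ differs from $\Phi_1$ by a constant, and it takes this excess as a value. Its mean therefore exceeds $\|\Phi_1\|=\|\Phi_{u_1,y',b}\|$. Thus $I$ is decisive, a contradiction.

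It remains to bound the probability of (5). We may assume $\|\Phi_1\|>0$, since otherwise (5) is impossible. Put $\zeta_j=\Delta_j/(2\|\Phi_j\|)$, which lies in $[0,1]$. Then (5) implies $\sum_{j\ge2}\zeta_j<1$.

Each nonconstant coefficient of $\Phi_j$ has absolute value at most $\mathbb E|\Phi_j-\mu(\Phi_j)|$. Hence
$$\mathbb E\Delta_j=\max\Phi_j-\mu(\Phi_j)\ge\tfrac12\,\mathbb E|\Phi_j-\mu(\Phi_j)|\ge\frac{\|\Phi_j\|}{32M}.$$
So $\mathbb E\zeta_j\ge1/(64M)$. Since $e^{-\zeta}\le1-\zeta/2$ on $[0,1]$, Markov's inequality gives, for large $M$,
$$\Pr\Big[\sum_{j\ge2}\zeta_j<1\Big]\le e\Big(1-\frac1{128M}\Big)^{h-1}\le2^{-M^2/100}.\qquad\square$$

**Lemma 7** If no initial inequality is decisive, every derivation containing $U\times Y$ has length greater than $2^{m-1}$.

**Proof** Suppose $T_1,\dots,T_r$ is a derivation with $T_r=U\times Y$ and $r\le2^{m-1}$. For $Y'\subseteq Y$, put
$$J_i(u,Y')=\{a:\ y[u]\text{ is $a$-legal for some }y\in Y'\text{ with }(u,y)\in T_i\}.$$
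This set can only shrink when $Y'$ shrinks.

Let $\omega=2^{-M^2/200}$. We construct sets $U=U_0\supseteq U_1\supseteq\cdots$ and $Y=Y_0\supseteq Y_1\supseteq\cdots$ such that
$$|J_i(u,Y_i)|\le m\quad\text{for all }u\in U_i.\tag{6}$$
Stage $i$ will delete at most $2^{-m}|U|$ selections and at most $\omega|U||Y|$ tables.

This leads to a contradiction, as follows. The set $U_r$ is nonempty, so take $u\in U_r$. The fraction of deleted tables is at most $2^mN^{M+K}\omega$, which is less than $2^{-M}$ for large $m$. Each assignment equals $y[u]$ for a fraction $2^{-M}$ of the tables, and hence for some $y\in Y_r$. By Lemma 2(b), $a$-legal assignments exist for every $a$. So $|J_r(u,Y_r)|=4m$, contrary to (6).

We now describe stage $i$. Start with $Y'=Y_{i-1}$, and let
$$U'=\{u\in U_{i-1}:|J_i(u,Y')|>m\},$$
updated whenever $Y'$ changes. If $|U'|\le2^{-m}|U|$, finish with $U_i=U_{i-1}\setminus U'$ and $Y_i=Y'$. Otherwise, we show how to remove a member of $U'$ by deleting at most $\omega|Y|$ tables from $Y'$. This can happen at most $|U|$ times, as required.

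Let $\kappa=N/2=8M^6$. Choose a set $\gamma$ of cells and marks, maximal under inclusion, that lies in at least $\kappa^{-|\gamma|}|U'|$ members of $U'$. Let $W$ be the set of those members. By maximality, $W$ is $\kappa$-spread with core $\gamma$. Also
$$\kappa^{-|\gamma|}2^{-m}|U|<|W|\le(2\kappa)^{-|\gamma|}|U|,$$
so $|\gamma|<m$. Let $J$ be the set of blocks having a cell or mark in $\gamma$. Then $|J|<m$.

Every subset of $W$ of size at least $|W|/(2M^3)$ is $4M^3$-spread with core $\gamma$. Call such subsets *large*.

Let $u_0\in W$ have the smallest row in $T_i$. Call $y\in Y'$ *bad* if $(u_0,y)\in T_i$ and $y[u_0]$ is $a$-legal for some $a\notin J$. Deleting the bad tables removes $u_0$ from $U'$. So it suffices to show that there are at most $\omega|Y|$ of them. A bad table $y$ has two properties.

(a) We have $(u,y)\in T_i$ for all $u\in W$, because the rows are nested.

(b) If $b\notin J$ and $y$ is full for a large $W'$, then $y[u]$ is $b$-legal for some $u\in W'$. Indeed, $y[u_0]$ is consistent on $J$. By Lemma 2(b), its restriction to $J$ extends to a $b$-legal assignment, and this assignment agrees with $y$ on the cells of $\gamma$.

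*Case 1: $T_i$ lies in the union of at most two earlier members.* By (6) for those members, $|J_i(u,Y')|\le2m$ for all $u\in W$. At least $3m$ blocks lie outside $J$. By averaging, there is a block $b\notin J$ such that
$$W'=\{u\in W:b\notin J_i(u,Y')\}$$
has at least $|W|/3$ members. By (a) and (b), no bad table is full for $W'$. Lemma 5 bounds the fraction of bad tables by $2^{M-M^2}\le\omega$.

*Case 2: $T_i=V(I)$ for an initial $I$.* Take any block $b\notin J$, and let $h=M^3$. No mark of block $b$ lies in $\gamma$. So each page of $b$ is used by at most a fraction $1/\kappa\le1/(2h)$ of $W$.

Collect pages until they account for at least a fraction $1/(2h)$ of $W$. They then account for at most $1/h$, so we can do this $h$ times with disjoint sets of pages. We obtain large sets $W_1,\dots,W_h$ as in Lemma 6.

By (a) and (b), a bad table that is full for every $W_j$ satisfies both conditions of Lemma 6. So the fraction of bad tables is at most
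$$M^32^{M-M^2}+2^{-M^2/100}\le\omega.\qquad\square$$

**Proof of Theorem 1** The triple $\langle z,c,k\rangle$ built from $Q$ has length $\ell\le m^{\nu}$, for a constant $\nu$ depending only on $C$. Put $\delta=1/(2\nu)$. Consider the following nondeterministic algorithm.

*Algorithm A*

(i) From $Q$ construct $G$, $\langle z,c,k\rangle$ and the affine map. If the triple is one of the finitely many exceptional no-instances, accept.

(ii) Either take the inequality $-c\cdot x\le-k$, or guess an inequality within the size bound of $F$ and verify that it belongs to $F$ for $z$.

(iii) Guess a selection $u$, a table $y$ and a block $b$.

(iv) Accept if $y[u]$ is $b$-legal and $\mu(\Phi_{u,y,b})>\|\Phi_{u,y,b}\|$.

The algorithm runs in polynomial time. If $Q$ is solvable, the triple lies in $D(C)$, so step (i) does not accept. By Lemma 3, neither does step (iv).

Suppose $Q$ is unsolvable and the triple is not exceptional. Then it has a branching proof with at most $2^{\sqrt m}$ leaves. Since $\theta=O(\log m)$ and $n\le m^\nu$, Lemma 4 gives a derivation of $U\times Y$ of length $2^{O(\sqrt m\log m)}$. For large $m$ this is at most $2^{m-1}$. By Lemma 7 some initial inequality is decisive, and the algorithm accepts.

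The complement of an NP-complete language is therefore in *NP*. □

Theorem 1 also bounds the number of rounds of cuts needed to complete a partial description. The *split closure* of a polyhedron consists of the points that satisfy all its split cuts. We use the theorem of Cook, Kannan and Schrijver [5] that the split closure of a rational polyhedron is defined by finitely many rational split cuts.

**Corollary 1** Let $C$ be an affinely complete c.o.p. whose feasible solutions are zero-one vectors, and let $F\in NP$ be a small collection of valid inequalities. If *NP* ≠ co-*NP*, then for infinitely many $z$ the polyhedron obtained from $P_F(z)$ by $\lfloor n(z)^{\delta/2}\rfloor$ split closures differs from $CH(S(z))$. The same holds for Chvátal closures.

**Proof** Let $P_r$ be the $r$-th split closure of $P_F(z)$, and let $n=n(z)$. Let $P'$ be a rational polyhedron disjoint from $P_r$. We claim that there is a tree of disjunctions with at most $(2n+3)^r$ leaves, none of whose paths to a leaf has a solution in $P'\cap P_F(z)$.

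For $r=0$ one leaf suffices. For $r>0$, Helly's theorem gives at most $n+1$ split cuts for $P_{r-1}$, scaled to integer data, that have no common solution in $P'$. Introduce them one after another, as in Section 2. Each cut leaves two nodes whose polyhedra are disjoint from $P_{r-1}$, and we complete these by induction. The number of leaves is at most
$$2(n+1)(2n+3)^{r-1}+1\le(2n+3)^r.$$

Now suppose the corollary fails. Add to $F$ complete descriptions for the finitely many exceptional $z$. The collection remains small and in *NP*. Apply the claim to $P'=\{x:c\cdot x\ge k\}$. Every no-instance then has a proof with at most $(2\ell+3)^{\ell^{\delta/2}}$ leaves. For large $\ell$ this is at most $2^{\ell^\delta}$, so Theorem 1 gives *NP* = co-*NP*.

The last assertion follows because the split closure is contained in the Chvátal closure. □

**Example** For the traveling-salesman problem, let $F$ contain the bounds and degree constraints, and all subtour, comb and clique-tree inequalities. Add any finite number of further classes of small valid inequalities in *NP*, known or yet to be found. Unless *NP* = co-*NP*, there are infinitely many instances on which branch-and-cut with these inequalities needs more than $2^{\ell^\delta}$ leaves. This remains true with exact separation of every class, with split cuts at every node, and with the best possible choice of disjunctions. The constant $\delta$ does not depend on the classes added.

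## 4. THE COMPUTATIONAL COMPLEXITY OF BRANCHING ON VARIABLES

The constant $\delta$ obtained above is very small, since our bound on the number of vertices of $G$ is $O(m^{111})$. We have not tried to optimize it. For vertex packing with disjunctions of the form $x_v\le0$ or $x_v\ge1$, a much simpler argument gives almost the right exponent. It uses disjoint copies of one graph, a device applied to fixed relaxations in [1]. Let $\alpha(G)$ be the largest size of a stable set of $G$.

**Theorem 2** Let $0<\varepsilon<1$, and let $F\in NP$ be a small collection of valid inequalities for vertex packing. Suppose that, for all but finitely many graphs $G$, the no-instance $\langle G,\mathbf 1,\alpha(G)+1\rangle$ has a proof from $F$ that branches only on variables and has at most $2^{n^{1-\varepsilon}}$ leaves. Here $n$ is the number of vertices. Then *NP* = co-*NP*.

**Proof** We show how to certify that $\alpha(H)\le a$ for a graph $H$ on $p$ vertices. We may assume that $p$ is large and $a<p$. Let $G$ consist of $t=p^{\lceil2/\varepsilon\rceil+1}$ disjoint copies of $H$. Then $n=tp$ and $pn^{1-\varepsilon}<t$.

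Guess an integer $a'$ with $0\le a'\le a$, a set of $j$ copies with $jp<t$, and a stable set in each of those copies. Also guess at most $n+1$ inequalities, and verify that they belong to $F$ for $G$. Fix the variables of the $j$ copies according to the guessed stable sets. Accept if the inequalities then have no real solution with $\sum_vx_v\ge ta'+1$. This test is a linear program.

If $H$ has a stable set of size $a'+1$, place it in each of the other copies. The result satisfies every valid inequality, and its size is at least
$$(t-j)(a'+1)\ge ta'+t-jp\ge ta'+1.$$
So acceptance implies $\alpha(H)\le a$.

Conversely, suppose $\alpha(H)\le a$. Take $a'=\alpha(H)$ and descend the assumed tree for $G$. When a node branches on a vertex $v$ of a copy not yet met, go to the child with fewer leaves. Assign to that copy the stable set $\{v\}$ or $\emptyset$, whichever satisfies the edge taken. At later branchings in the same copy, follow the assigned set.

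Each new copy at least halves the number of leaves. So we reach a leaf after meeting $j\le n^{1-\varepsilon}$ copies. The assigned sets imply all inequalities on the path. Hence, with these copies fixed, $P_F(G)$ has no point with $\sum_vx_v\ge ta'+1$. By Helly's theorem, $n+1$ inequalities of $F$ suffice to show this, and the algorithm accepts. □

The exponent $1-\varepsilon$ cannot be raised above 1. With the edge inequalities and the bounds $0\le x_v\le1$, complete enumeration gives a proof with $2^n$ leaves.

The construction of Theorem 2 is useless against general disjunctions. Branching first on the sum of the variables in each copy gives a proof with at most $t2^p+1$ leaves. This is why the proof of Theorem 1 must conceal the unknowns of $Q$ from all linear forms.

Finally, we note two limits of Theorem 1. The theorem of [17] applies to every NP-complete c.o.p., and we do not know whether affine completeness can be dropped from ours. Also, the inequalities of $F$ must be valid globally. Cuts valid only at a node are covered when they are split cuts, but we have not treated arbitrary local cuts from *NP*.
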